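\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Local Convergence of ADMM\\ for Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Xie, Yang and Li on ADMM for minimizing $f(x)+g(Ax)$ over a closed convex set, where $f$ is smooth and possibly nonconvex and $g$ is polyhedral convex. Their theorem asserts local convergence under a second-order condition, with a linear rate if the set is polyhedral. Their proof establishes local convexity of the augmented Lagrangian through a second-order analysis of the Moreau envelope of $g$. We show that this convexity is unnecessary. One compactness argument yields a growth inequality at the solution, and with it the classical calculation for convex ADMM goes through. The linear rate then follows from Hoffman's bound for a single polyhedron. The proof needs only the ordinary second-order condition on the critical cone, its neighborhoods do not depend on the penalty parameter, and it uses the polyhedrality of $g$ only for the rate.
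\end{abstract}

\noindent\textbf{Keywords:} nonconvex composite optimization, ADMM, second-order sufficient condition, quadratic growth, local convergence

\section{Introduction}\label{sec:intro}

Many models in signal processing and machine learning combine a smooth nonconvex loss, a convex regularizer and a convex constraint, and the alternating direction method of multipliers (ADMM) is a common way to solve them. Such models have the form
\begin{equation}\label{prob}
\min_{x\in\cC}\ f(x)+g(Ax),
\end{equation}
with $f:\R^n\to\R$ continuously differentiable, $g:\R^m\to\R\cup\{\infty\}$ proper, closed and convex, $A\in\R^{m\times n}$, and $\cC\subseteq\R^n$ nonempty, closed and convex. The main case is that of a polyhedral $g$, which includes quadratic programming and $\ell_1$-regularized dictionary learning. With the splitting $Ax=y$ and a penalty parameter $\beta>0$, ADMM reads
\begin{subequations}\label{admm}
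\begin{align}
x^{k+1}&\in\argmin_{x\in\cC}\ f(x)+\ip{\lambda^k}{Ax}+\tfrac{\beta}{2}\|Ax-y^k\|^2,\\
y^{k+1}&=\argmin_{y}\ g(y)-\ip{\lambda^k}{y}+\tfrac{\beta}{2}\|Ax^{k+1}-y\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta(Ax^{k+1}-y^{k+1}).
\end{align}
\end{subequations}

For convex $f$, convergence follows from the decrease of a weighted distance between $(y^k,\lambda^k)$ and any solution \cite{Boyd,HeYuan}, and an error bound turns this decrease into a linear rate \cite{YangHan}. For nonconvex $f$, the usual analyses \cite{LiPong,WangYinZeng} control the multiplier through a smooth block, whereas both blocks of \eqref{admm} may be nonsmooth. Harwood \cite{Harwood} carried the weighted distance argument over to smooth nonconvex problems with equality constraints, assuming second-order sufficiency and linearly independent constraint gradients. Lin, Yang, Chen and Ma \cite{Lin} recently proved global results for two nonsmooth blocks under a subtransversality condition. For scheme \eqref{admm} they require, among other things, a finite Lipschitz $g$ and an injective $A$.

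Our subject is the local theorem of Xie, Yang and Li \cite[Propositions~9 and~12]{XYL}, which allows any polyhedral $g$, any $A$ and nonunique multipliers. It states that, under a second-order condition and for large $\beta$, a suitably initialized sequence whose $x$-iterates stay near the solution converges, and does so linearly if $\cC$ is polyhedral. Their proof is the only one we know. It bounds the Hessian of the Moreau envelope of $g$ from below wherever that Hessian exists. Finsler's lemma and an almost-everywhere test for convexity then give strong variational sufficiency in the sense of Rockafellar \cite{RockHidden}: the reduced augmented Lagrangian is locally strongly convex in $x$. A descent inequality is derived from this saddle structure. For the rate, they linearize the KKT mapping, identify its local zero set, and apply an error bound for piecewise linear multifunctions.

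We prove the whole theorem without these tools, using two observations. First, the convex argument compares an iterate only with the solution. It therefore needs a growth inequality at one point, and no convexity around that point. This inequality (Lemma~\ref{lem:growth}) follows directly from the second-order condition. Second, the resulting descent inequality already controls the primal error. For the rate it remains to estimate the distance from $\lambda^k$ to the multiplier set, which is one fixed polyhedron. The auxiliary results of \cite{XYL} on the Moreau envelope and on strong variational sufficiency are neither used nor reproved.

The ingredients have clear precedents. Lemma~\ref{lem:growth} is a variant of the uniform quadratic growth of the augmented Lagrangian, used for the method of multipliers by Fern\'andez and Solodov \cite{FS} and by Hang and Sarabi \cite{HS}. We prove it by the textbook normalization argument for second-order sufficiency. The descent calculation and the passage to the limit are those of the convex theory \cite{Boyd,HeYuan}. Absorbing a negative quadratic term in such a calculation is an idea found in \cite{Evens,Harwood,XYL}. Hoffman's bound \cite{Hoffman} is a standard tool for estimating multipliers (see, e.g., \cite{HagerGowda}), and we combine it with descent as is done with the error bounds in \cite{XYL,YangHan}. The contribution here is to show that these elementary steps suffice.

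Section~\ref{sec:pre} collects the facts we need from convex analysis, and Section~\ref{sec:growth} proves the growth inequality. The theorem is proved in Section~\ref{sec:local} as Propositions~\ref{prop:conv} and~\ref{prop:rate}. Section~\ref{sec:ex}, which is not part of the proof, illustrates what the weaker hypotheses add.

\section{Notation and Preliminaries}\label{sec:pre}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean and $\Ball(z,r)$ is the closed ball. For a closed convex set $\Omega$, the symbols $\delta_\Omega$, $\Pi_\Omega$, $T_\Omega$ and $N_\Omega$ stand for its indicator function, projection, tangent cone and normal cone. On pairs $v=(y,\lambda)\in\R^m\times\R^m$ we use the inner product
\[
\ip{v}{v'}_\beta:=\beta\ip{y}{y'}+\beta^{-1}\ip{\lambda}{\lambda'},
\]
with norm $\|\cdot\|_\beta$ and distance $\dist_\beta$. A nonnegative sequence $a_k$ tends to zero Q-linearly if $a_{k+1}\le qa_k$ for some $q\in(0,1)$ and all large $k$. A sequence converges R-linearly if its distance to its limit is $O(q^k)$ for some $q\in(0,1)$.

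\medskip\noindent
\textbf{Preliminaries.} Fix $\bar x\in\cC$ and put $\bar y:=A\bar x$. The multipliers at $\bar x$ form the closed convex set
\[
\cM:=\{\lambda\in\partial g(\bar y)\mid -\nabla f(\bar x)-A^\top\lambda\in N_{\cC}(\bar x)\}.
\]
The first-order conditions of the two subproblems in \eqref{admm}, together with the multiplier update, give
\begin{subequations}\label{opt}
\begin{gather}
-\nabla f(x^{k+1})-A^\top\bigl(\lambda^{k+1}+\beta(y^{k+1}-y^k)\bigr)\in N_{\cC}(x^{k+1}),\label{opt:x}\\
\lambda^{k+1}\in\partial g(y^{k+1}),\label{opt:y}\\
A(x^{k+1}-\bar x)=(y^{k+1}-\bar y)+\beta^{-1}(\lambda^{k+1}-\lambda^k).\label{opt:l}
\end{gather}
\end{subequations}

A proper polyhedral convex function $\phi$ is a maximum of finitely many affine functions, restricted by finitely many linear inequalities. At $z\in\operatorname{dom}\phi$, the set $\partial\phi(z)$ is the convex hull of the active gradients plus the cone generated by the active constraint normals. It is a polyhedron, and its support function is the directional derivative $\phi'(z;\cdot)$ \cite[Theorem~23.10]{RockCA}. An index that is inactive at $\bar z\in\operatorname{dom}\phi$ remains inactive nearby, so
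\begin{equation}\label{incl}
\partial\phi(z)\subseteq\partial\phi(\bar z)\qquad\text{for all $z$ near $\bar z$.}
\end{equation}
For the rate we also need Hoffman's bound, whose well-known proof we include.

\begin{proposition}[Hoffman \cite{Hoffman}]\label{prop:hoffman}
Let $\cP=\{z\mid \ip{b_i}{z}\le c_i,\ i=1,\dots,p\}$ be nonempty. There is $\kappa>0$ such that $\dist(z,\cP)\le\kappa\tau$ whenever $\tau\ge0$ and $\ip{b_i}{z}\le c_i+\tau$ for all $i$.
\end{proposition}

\begin{proof}
The vector $w:=z-\Pi_{\cP}(z)$ is normal to $\cP$ at $\Pi_{\cP}(z)$. By Carath\'eodory's theorem, $w=\sum_{i\in I}t_ib_i$ with $t_i\ge0$, where the constraints in $I$ are active at $\Pi_{\cP}(z)$ and have linearly independent normals. Independence gives $\sum_{i\in I}t_i\le\kappa\|w\|$, with one $\kappa$ for the finitely many possible sets $I$. Hence $\|w\|^2=\sum_{i\in I}t_i(\ip{b_i}{z}-c_i)\le\kappa\tau\|w\|$.
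\end{proof}

\section[Quadratic Growth for Problem (1)]{Quadratic Growth for Problem~\eqref{prob}}\label{sec:growth}

This section states the second-order condition, checks that the hypothesis of \cite{XYL} implies it, and derives the growth inequality.

\begin{assumption}\label{ass}
(i) $\bar\lambda\in\cM$. (ii) The gradient $\nabla f$ is differentiable at $\bar x$, and $\ip{d}{\nabla^2f(\bar x)d}>0$ for every nonzero $d$ in the critical cone
\[
\cK:=\{d\in T_{\cC}(\bar x)\mid \ip{\nabla f(\bar x)+A^\top\eta}{d}\le0\ \text{ for all }\eta\in\partial g(\bar y)\}.
\]
\end{assumption}

In \cite[Assumption~1]{XYL}, $g$ is polyhedral, (i) holds, $f$ is $C^2$ near $\bar x$, and $\nabla^2f(\bar x)$ is positive definite on the subspace
\[
\{d\in\operatorname{span}(\cC-\bar x)\mid Ad\in\operatorname{span}W\},\qquad W:=\{w\mid g'(\bar y;w)=\ip{\bar\lambda}{w}\}.
\]
This subspace contains $\cK$. Indeed, if $d\in\cK$, then $d\in T_{\cC}(\bar x)\subseteq\operatorname{span}(\cC-\bar x)$, and by (i),
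\[
g'(\bar y;Ad)=\sup_{\eta\in\partial g(\bar y)}\ip{\eta}{Ad}\le-\ip{\nabla f(\bar x)}{d}\le\ip{\bar\lambda}{Ad}\le g'(\bar y;Ad),
\]
so $Ad\in W$. The hypothesis of \cite{XYL} therefore implies Assumption~\ref{ass}.

From now on we fix an arbitrary $\rho>0$ and set
\[
\Lambda:=\Ball(\bar\lambda,2\rho),\qquad \Lambda^*:=\cM\cap\Lambda,\qquad \cV^*:=\{\bar y\}\times\Lambda^*,
\]
\[
G(x,y,\lambda):=\ip{\nabla f(x)}{x-\bar x}+g(y)-g(\bar y)+\ip{\lambda}{Ax-y}.
\]
For convex $f$ one has $G\ge0$ on $\cC\times\R^m\times\cM$, and the classical analysis of ADMM rests on this fact. The next lemma is its nonconvex substitute.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}, there are $\beta_0,\sigma,\varepsilon>0$ such that
\begin{equation}\label{growth}
G(x,y,\lambda)\ge\sigma\|x-\bar x\|^2-\beta_0\|Ax-y\|^2
\end{equation}
for all $x\in\cC\cap\Ball(\bar x,\varepsilon)$, $y\in\R^m$ and $\lambda\in\Lambda^*$.
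\end{lemma}

\begin{proof}
Suppose not. Then for each integer $j\ge1$ the claim with $\beta_0=j$ and $\sigma=\varepsilon=1/j$ fails at some $(x_j,y_j,\lambda_j)$. Put $t_j:=\|x_j-\bar x\|\le1/j$ and $r_j:=Ax_j-y_j$. Every $\eta\in\partial g(\bar y)$ satisfies $g(y_j)-g(\bar y)\ge\ip{\eta}{A(x_j-\bar x)-r_j}$, and hence
\begin{equation}\label{fail}
\ip{\nabla f(x_j)+A^\top\eta}{x_j-\bar x}+\ip{\lambda_j-\eta}{r_j}+j\|r_j\|^2<t_j^2/j .
\end{equation}

First take $\eta=\lambda_j$. Since $\lambda_j\in\cM$ gives $\ip{\nabla f(\bar x)+A^\top\lambda_j}{x_j-\bar x}\ge0$, we obtain
\[
\ip{\nabla f(x_j)-\nabla f(\bar x)}{x_j-\bar x}+j\|r_j\|^2<t_j^2/j .
\]
In particular $t_j>0$. Pass to a subsequence along which $(x_j-\bar x)/t_j$ tends to a unit vector $d\in T_{\cC}(\bar x)$. After division by $t_j^2$, the first term tends to $\ip{d}{\nabla^2f(\bar x)d}$. Thus $\ip{d}{\nabla^2f(\bar x)d}\le0$, and $j\|r_j\|^2/t_j^2$ is bounded, so $r_j/t_j\to0$.

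Now fix any $\eta\in\partial g(\bar y)$, drop the term $j\|r_j\|^2$ from \eqref{fail}, and divide by $t_j$. As the $\lambda_j$ are bounded, the limit is $\ip{\nabla f(\bar x)+A^\top\eta}{d}\le0$. So $d\in\cK$, which contradicts Assumption~\ref{ass}(ii).
\end{proof}

\section{Local Convergence Analysis}\label{sec:local}

We first derive a descent inequality and then deduce convergence and the linear rate from it. Throughout this section, $\beta_0,\sigma,\varepsilon$ are the constants of Lemma~\ref{lem:growth}, $\cX:=\Ball(\bar x,\varepsilon)$, $v^k:=(y^k,\lambda^k)$, and
\[
E_k:=2\sigma\|x^{k+1}-\bar x\|^2+\Bigl(1-\frac{2\beta_0}{\beta}\Bigr)\|v^{k+1}-v^k\|_\beta^2 .
\]

\begin{proposition}\label{prop:descent}
Let Assumption~\ref{ass} hold. If a step of \eqref{admm} has $\lambda^k\in\partial g(y^k)$ and $x^{k+1}\in\cX$, then
\begin{equation}\label{descent}
\|v^{k+1}-v^*\|_\beta^2+E_k\le\|v^k-v^*\|_\beta^2\qquad\text{for all }v^*\in\cV^*.
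\end{equation}
\end{proposition}

\begin{proof}
Omit the superscript $k+1$, and write $v^*=(\bar y,\lambda^*)$ and $r:=Ax-y=(\lambda-\lambda^k)/\beta$. Since $\lambda\in\partial g(y)$ and $\lambda^k\in\partial g(y^k)$,
\[
\ip{\lambda}{y-\bar y}\ge g(y)-g(\bar y),\qquad \beta\ip{y-y^k}{r}=\ip{y-y^k}{\lambda-\lambda^k}\ge0 .
\]
Test \eqref{opt:x} with $\bar x\in\cC$, substitute \eqref{opt:l}, and apply these two inequalities:
\begin{align*}
0&\ge\ip{\nabla f(x)}{x-\bar x}+\ip{\lambda+\beta(y-y^k)}{(y-\bar y)+r}\\
&\ge\ip{\nabla f(x)}{x-\bar x}+g(y)-g(\bar y)+\ip{\lambda}{r}+\beta\ip{y-y^k}{y-\bar y}\\
&=G(x,y,\lambda^*)+\ip{v-v^k}{v-v^*}_\beta .
\end{align*}
Lemma~\ref{lem:growth} and the bound $\beta\|r\|^2\le\|v-v^k\|_\beta^2$ give
\[
G(x,y,\lambda^*)\ge\sigma\|x-\bar x\|^2-\frac{\beta_0}{\beta}\|v-v^k\|_\beta^2 .
\]
The identity $2\ip{v-v^k}{v-v^*}_\beta=\|v-v^k\|_\beta^2+\|v-v^*\|_\beta^2-\|v^k-v^*\|_\beta^2$ now yields \eqref{descent}.
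\end{proof}

The next two propositions are the main theorem. They contain Propositions~9 and~12 of \cite{XYL}, with the choices $\cX_\beta=\cX$, $\Lambda_\beta=\Lambda$ and $\rho_\beta=\rho$ in the notation used there. None of these choices depends on $\beta$.

\begin{proposition}\label{prop:conv}
Let Assumption~\ref{ass} hold and let $\beta>2\beta_0$. Let $(x^k,y^k,\lambda^k)$ be a sequence generated by \eqref{admm} with
\begin{equation}\label{init}
\lambda^0\in\partial g(y^0),\qquad \beta^2\|y^0-A\bar x\|^2+\|\lambda^0-\bar\lambda\|^2\le\rho^2,
\end{equation}
and with $x^k\in\cX$ for all $k\ge1$. Then $x^k\to\bar x$, $y^k\to A\bar x$ and $\lambda^k\to\widehat\lambda$ for some $\widehat\lambda\in\Lambda^*$. Moreover, $\widehat\lambda$ and all $\lambda^k$ lie in $\Ball(\bar\lambda,\rho)\subseteq\operatorname{int}\Lambda$.
\end{proposition}

\begin{proof}
By \eqref{init} and \eqref{opt:y}, inequality \eqref{descent} holds for every $k\ge0$. Summing it with $v^*=\bar v:=(\bar y,\bar\lambda)$ gives
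\begin{equation}\label{sum}
\|v^k-\bar v\|_\beta^2+\sum_{i<k}E_i\le\|v^0-\bar v\|_\beta^2\le\rho^2/\beta .
\end{equation}
As $\beta>2\beta_0$, both coefficients in $E_k$ are positive. Hence $\lambda^k\in\Ball(\bar\lambda,\rho)$, $x^k\to\bar x$ and $v^{k+1}-v^k\to0$. By \eqref{opt:l}, also $y^k\to\bar y$.

Let $\widehat\lambda\in\Ball(\bar\lambda,\rho)$ be a cluster point of $\{\lambda^k\}$. The graphs of $N_{\cC}$ and $\partial g$ are closed, so passing to the limit in \eqref{opt:x} and \eqref{opt:y} along a subsequence gives $\widehat\lambda\in\cM$. Thus $\widehat v:=(\bar y,\widehat\lambda)\in\cV^*$, and $\|v^k-\widehat v\|_\beta$ is nonincreasing by \eqref{descent}. It tends to zero along a subsequence, so it tends to zero.
\end{proof}

\begin{proposition}\label{prop:rate}
In the setting of Proposition~\ref{prop:conv}, let $g$ and $\cC$ be polyhedral. Then $D_k:=\dist_\beta(v^k,\cV^*)$ tends to zero Q-linearly, and $\dist(v^k,\cV^*)$, $\{x^k\}$ and $\{v^k\}$ converge R-linearly.
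\end{proposition}

\begin{proof}
Applying \eqref{descent} to the point of $\cV^*$ nearest to $v^k$ in $\|\cdot\|_\beta$ gives
\begin{equation}\label{Ddescent}
D_{k+1}^2+E_k\le D_k^2 .
\end{equation}
We claim that $D_{k+1}=O(\sqrt{E_k})$ as $k\to\infty$. By the definition of $E_k$, both $\|x^{k+1}-\bar x\|$ and $\|v^{k+1}-v^k\|$ are $O(\sqrt{E_k})$. The same bound holds for $y^{k+1}-\bar y$ by \eqref{opt:l}. Since $\nabla f$ is differentiable at $\bar x$, it also holds for
\[
e^k:=\nabla f(x^{k+1})-\nabla f(\bar x)+\beta A^\top(y^{k+1}-y^k).
\]

It remains to bound $\dist(\lambda^{k+1},\Lambda^*)$. Since $(x^k,y^k)\to(\bar x,\bar y)$, inclusion \eqref{incl} for $\delta_{\cC}$ and $g$ turns \eqref{opt:x} and \eqref{opt:y} into
\[
-\nabla f(\bar x)-A^\top\lambda^{k+1}-e^k\in N_{\cC}(\bar x),\qquad \lambda^{k+1}\in\partial g(\bar y)
\]
for large $k$. Write the polyhedra $N_{\cC}(\bar x)$ and $\partial g(\bar y)$ in terms of linear inequalities. This describes $\cM$ by a fixed finite system of linear inequalities, which $\lambda^{k+1}$ violates by at most $O(\|e^k\|)$. Proposition~\ref{prop:hoffman} gives $\dist(\lambda^{k+1},\cM)=O(\sqrt{E_k})$. The projection $\Pi_{\cM}$ is nonexpansive and fixes $\bar\lambda$, so $\Pi_{\cM}(\lambda^{k+1})\in\Ball(\bar\lambda,\rho)$. Therefore $\dist(\lambda^{k+1},\Lambda^*)=\dist(\lambda^{k+1},\cM)$, and the claim follows.

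Thus $D_{k+1}^2\le cE_k$ for some $c>0$ and all large $k$, and \eqref{Ddescent} yields
\[
D_{k+1}^2\le\frac{c}{1+c}\,D_k^2 .
\]
By equivalence of norms and $E_k\le D_k^2$, each of $\dist(v^k,\cV^*)$, $\|x^{k+1}-\bar x\|$ and $\|v^{k+1}-v^k\|$ is $O(D_k)$. This gives the R-linear rates, the one for $\{v^k\}$ by summing a geometric series.
\end{proof}

\section{Examples}\label{sec:ex}

We give a problem that our argument covers although strong variational sufficiency fails, and then show that the condition $x^k\in\cX$ can be dropped for quadratic programs. In both cases $A=I$ and $\cC=\R^n$.

\subsection{An illustrative example}

Let $n=2$, $f(x)=x_1^2+4x_1x_2+x_2^2$, $g=\delta_{\R^2_+}$ and $\bar x=\bar\lambda=0$. Then $\cK=\R^2_+$ and Assumption~\ref{ass} holds, so Propositions~\ref{prop:conv} and~\ref{prop:rate} apply. The reduced augmented Lagrangian at $\bar\lambda$ is $f(x)+\frac{\beta}{2}\dist^2(x,\R^2_+)$. On the open quadrant it equals $f$, whose Hessian is indefinite. It is therefore not convex on any neighborhood of $\bar x$, whatever the value of $\beta$.

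\subsection{Verification for quadratic programs}

Let $f(x)=\frac12\ip{x}{Hx}+\ip{b}{x}$ with $H$ symmetric, and let $g=\delta_{\cQ}$ for a polyhedron $\cQ$. Let $\bar x$ be any strict local minimizer of $f$ on $\cQ$. Then $\bar\lambda:=-\nabla f(\bar x)$ lies in $\cM$, and $\cK=\{d\in T_{\cQ}(\bar x)\mid\ip{\nabla f(\bar x)}{d}\le0\}$. For nonzero $d\in\cK$ and small $t>0$ we have $\bar x+td\in\cQ$, so
\[
0<f(\bar x+td)-f(\bar x)\le\tfrac{t^2}{2}\ip{d}{Hd}.
\]
Hence Assumption~\ref{ass} holds.

Take $\beta>\max\{2\beta_0,\ \|H\|+2\rho/\varepsilon\}$ and a starting point satisfying \eqref{init}. The $x$-subproblem is strongly convex, and its solution satisfies
\[
(H+\beta I)(x^{k+1}-\bar x)=\beta(y^k-\bar y)-(\lambda^k-\bar\lambda).
\]
If \eqref{sum} holds for $k$, the right-hand side has norm at most $2\rho$, so $x^{k+1}\in\cX$. Proposition~\ref{prop:descent} then gives \eqref{sum} for $k+1$. By induction, $x^k\in\cX$ for all $k\ge1$. Thus, at every strict local minimizer of a quadratic program and for all large $\beta$, the initialization \eqref{init} alone guarantees R-linear convergence.

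\section{Conclusion}\label{sec:concl}

The local convergence theorem of Xie, Yang and Li follows from the classical analysis of convex ADMM once the inequality $G\ge0$ is replaced by the growth inequality \eqref{growth}. A penalty parameter $\beta>2\beta_0$ absorbs the negative term in that inequality, and Hoffman's bound for the multiplier set supplies the linear rate in the polyhedral case. The constants come from a compactness argument and are not explicit. Assumption~\ref{ass} also ignores any curvature of $g$ and $\cC$, and it is natural to ask for a version that takes this curvature into account.

\end{document}
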